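# How Stable Can Random Get? The Optimal High-Error Tail of Benchmark Compression with $p$ Probe Models

Claude

*Autonomous unpublished manuscript*

## Abstract

BestRand (Ling et al., 2026) uses a few probe models to avoid the occasional large errors of random benchmark subsets. We determine how far this idea can go. We assume that $p$ fully scored probes are drawn independently from the population of target models, which is otherwise arbitrary, and we let the subset size $k$ grow with $p$ fixed. The high-error risk is the worst-case probability that the mean absolute error (MAE) exceeds the average MAE of random sampling by $\varepsilon$, in units of the largest possible standard error.

For $1/p\le\varepsilon\le1$, the optimal risk is $\exp(-\Theta((pε)^{2/3}))$, up to a constant prefactor. When also $p\varepsilon\gg(\log p)^{3/2}$, it is
$$\exp\!\big(-(\tfrac32+o(1))(p\varepsilon)^{2/3}\big).$$
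The lower bound covers every method that builds one deterministic $k$-item evaluation procedure and reuses it, including adaptive tests and learned predictors. The upper bound is attained in polynomial time by an unweighted subset. Thus $p$ probes can confine the excess error to the scale $1/p$, and to no smaller scale. BestRand with a full pool and $m\le e^{p/50}/2$ candidates still has constant risk at the scale $1/\sqrt{p\log 2m}$.

## 1 Introduction

A compressed benchmark is built once and then reused, so one unlucky subset distorts many evaluations. Ling et al. (2026) trace this instability to errors that models share. Their method, BestRand, draws $m$ random subsets and keeps the one that best reproduces the scores of $p$ probe models. In experiments it lowers the chance of doing worse than random sampling's average.

Their theory shows that probe matching contracts the variance of the common shift in a Gaussian model. They point out that this does not bound the tail of the MAE itself. Two questions remain open. What tail can $p$ probes guarantee when the correlations between models are unknown? Does BestRand achieve it?

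We answer both for probes drawn from the target population, in the large-subset limit. One might expect the scale $p^{-1/2}$, since $p$ probes measure the MAE of a subset only that accurately. The true scale is $1/p$: a subset can be made stable more precisely than its stability can be measured. The tail has exponent $2/3$, which comes from balancing two rare events. A family of similar models goes unprobed, and the subset is unlucky for that family.

Related work is discussed in Appendix C. Our contributions are as follows.

- **Theory.** We prove a lower bound on the high-error risk of every reusable evaluation procedure (Theorem 1). We also show that BestRand's selection rule is far from this bound unless it uses exponentially many candidates (Theorem 3).
- **Method.** We give SteerRand, which exchanges about $k^{2/3}$ items of a single random subset. It matches the lower bound's exponent up to a constant factor for $1/p\le\varepsilon\le1$, and matches its leading constant when $p\varepsilon\gg(\log p)^{3/2}$ (Theorem 2). It needs no assumption on the covariance of the scores.

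## 2 Theory-inspired Method: SteerRand

**Preliminaries.** A model is a score vector $y\in[0,1]^N$, with full score $\mu(y)=N^{-1}\sum_s y_s$. A $k$-subset $S$ has error $E_S(y)=k^{-1}\sum_{s\in S}y_s-\mu(y)$. For a population $\mathcal D$ of target models, let
$$\mathrm{MAE}(S)=\int|E_S(y)|\,d\mathcal D(y),\qquad \mathrm{MAE}_{\rm rand}=\mathbb E\,\mathrm{MAE}(S)\ \text{ for uniformly random }S.$$
A finite panel corresponds to a uniform $\mathcal D$. Our unit of error is
$$\tau_k=\tfrac12c(k),\qquad c(k)=\sqrt{(N-k)/[k(N-1)]},$$
the largest possible standard deviation of $E_S(y)$ under random sampling. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $\kappa=\sqrt{2/\pi}$.

**Assumption A.** A compression rule sees the full score vectors of $p$ probes $x_1,\dots,x_p$, drawn independently from $\mathcal D$. It does not otherwise know $\mathcal D$.

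**Assumption B.** The rule may be randomized, but it outputs one deterministic procedure that is used for all targets. The procedure reads at most $k$ scores of a target, possibly adaptively, and returns an estimate of $\mu(y)$. Its MAE is its average absolute error under $\mathcal D$.

The *high-error risk* of a rule is
$$\mathrm{Risk}(p,\varepsilon)=\limsup_{k\to\infty}\ \sup_{N\ge2k}\ \sup_{\mathcal D}\ \Pr\big(\mathrm{MAE}>\mathrm{MAE}_{\rm rand}+\varepsilon\tau_k\big).$$
The probability is over the probes and the rule. This is the worse-than-average criterion of Ling et al., with a tolerance $\varepsilon$. All proofs are in Appendix B.

### 2.1 Why can no method remove the long tail?

**Theorem 1.** *Under Assumptions A and B, every rule satisfies, for $1/p\le\varepsilon\le1$,*
$$\mathrm{Risk}(p,\varepsilon)\ge\exp\big(-10(p\varepsilon)^{2/3}\big).$$
*If $p\varepsilon\to\infty$ with $\varepsilon\le1$, then $\mathrm{Risk}(p,\varepsilon)\ge\exp\big(-(\tfrac32+o(1))(p\varepsilon)^{2/3}\big)$. Both bounds already hold for binary scores and $N=2k$.*

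**Why the exponent is $2/3$.** Suppose a fraction $q$ of the population is one family of identical models. The probes miss it with probability about $e^{-pq}$. The family then raises the MAE by $\varepsilon$ units if its own error is about $\varepsilon/q$ units, which has probability about $e^{-\varepsilon^2/2q^2}$. The most likely way to fail therefore has exponent
$$\min_q\Big(pq+\frac{\varepsilon^2}{2q^2}\Big)=\tfrac32(p\varepsilon)^{2/3}.$$
The main work of this paper is to show that no correlation structure is worse.

### 2.2 How to reach the optimal tail in polynomial time

**The SteerRand procedure.** Let $x(s)\in[0,1]^p$ hold the probe scores on item $s$, and let $\Sigma$ be their covariance over the $N$ items. Set $\eta=p^{-4}$ and $w=\lceil k^{2/3}\rceil$.

1. Draw a uniform $k$-subset $S_0$. Let $e\in\mathbb R^p$ hold its probe errors, and let $U$ be its complement.
2. Compute $\lambda=(\Sigma+\frac\eta4I)^{-1}e$. If $\|\lambda\|_1>w/k$, reset $\lambda=0$.
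3. Remove $w$ uniformly random items from $S_0$.
4. Draw $w$ items independently from $U$, choosing $s$ with probability $\big[1-\frac kw\lambda^\top(x(s)-\bar x_U)\big]/|U|$, where $\bar x_U$ is the mean of $x(s)$ over $U$. Replace repeated draws by unused items of $U$, and add the $w$ items to the subset.

Targets are scored by their plain average on the result. The procedure takes $O(Np^2+p^3)$ arithmetic operations and does not depend on $\varepsilon$.

**Theorem 2.** *Under Assumption A, SteerRand satisfies, for $1/p\le\varepsilon\le1$,*
$$\mathrm{Risk}(p,\varepsilon)\le326\exp\big(-\tfrac17(p\varepsilon)^{2/3}\big).$$
*If $p\to\infty$, $\varepsilon\le1$ and $p\varepsilon/(\log p)^{3/2}\to\infty$, then $\mathrm{Risk}(p,\varepsilon)\le\exp\big(-(\tfrac32-o(1))(p\varepsilon)^{2/3}\big)$.*

**Why the scale is $1/p$.** The proof never estimates the MAE. It compares probe matching with a milder rule that reweights each subset by one factor per probe. Each factor has mean one and decreases with that probe's error. By the Gaussian correlation inequality, the normalizing constant of this reweighting is at least one, whatever the correlations.

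Averaging over the probes then shows that a subset whose errors, truncated at level $B$, exceed their usual average by $\varepsilon$ is downweighted by $e^{-p\varepsilon/B}$. This exponent is linear in $\varepsilon$, whereas a validation argument gives $\varepsilon^2$. Errors above $B$ cost about $e^{-B^2/2}$, and the two effects balance at $B\asymp(p\varepsilon)^{1/3}$.

### 2.3 Why BestRand falls short

We consider the version analyzed in Theorem 3 of Ling et al. It draws $m$ independent candidates from the whole benchmark and minimizes the $L_2$ probe imbalance.

**Theorem 3.** *Under Assumption A, if $\log(2m)\le p/50$, this version of BestRand satisfies*
$$\mathrm{Risk}\Big(p,\ \frac{1}{1000\sqrt{p\log(2m)}}\Big)\ge\frac1{20}.$$

**Why more candidates help so slowly.** A family of mass $q$ contributes about $pq$ to the squared imbalance. The unrelated probes contribute fluctuations of order $\sqrt p$. The search spends its effort on those fluctuations, although they carry no information about the targets. It overlooks the family when $q\lesssim1/\sqrt{p\log 2m}$.

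## 3 Analysis

**(1) How many probes does a given reliability require?** For $\varepsilon\le1$ and $\delta\le e^{-20}$, Theorems 1 and 2 show that
$$p=\Theta\big(\varepsilon^{-1}\log^{3/2}(1/\delta)\big)$$
probes are necessary and sufficient for risk at most $\delta$. The case $p<1/\varepsilon$ is excluded by viewing the rule as one that receives $\lceil1/\varepsilon\rceil$ probes and ignores some. Its risk is then at least $e^{-16}$.

**(2) Does the equicorrelated model predict the right tail?** It is too optimistic. Take the Gaussian model of Ling et al. with unit variance and correlation $\rho<1$, shared by the probes and infinitely many targets. Exact matching leaves a Gaussian common shift $\xi$ with variance
$$\frac{\rho(1-\rho)}{1-\rho+p\rho}\le\frac{1-\rho}{p}.$$
The MAE is $\mathbb E_Z|\xi+\sqrt{1-\rho}\,Z|$ for standard normal $Z$. Its second derivative in $\xi$ is at most $\kappa/\sqrt{1-\rho}$. Hence the MAE is at most $\kappa+\kappa G^2/(2p)$ for a standard normal $G$, and the failure probability is at most $e^{-p\varepsilon}$. The heavier tail in Theorem 1 is caused by model families, which equal correlations rule out.

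**(3) Is reuse essential?** Yes. If each target receives a fresh random subset, the MAE over infinitely many targets equals $\mathrm{MAE}_{\rm rand}$. The models are then no longer compared on the same items. Theorem 1 is the price of sharing one test.

## 4 Conclusion

For probes drawn from the target population and large subsets, the optimal high-error tail has scale $1/p$ and exponent $2/3$. A small correction to one random subset attains it. Adaptive tests and learned predictors cannot improve it in the worst case, and BestRand's $L_2$ search does not reach it with subexponentially many candidates.

## Appendix A: Limitations

The theorems take $k\to\infty$ with $p$ fixed, uniformly over populations. Their constants are not informative for five probes, and we report no experiments. For $p\varepsilon=O((\log p)^{3/2})$, the exponent is determined only up to a constant factor. The probes must come from the target population, and SteerRand scores them on all items. We therefore make no claim about distribution shift or optimal construction cost. Theorem 3 concerns the $L_2$ criterion with a full pool.

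## Appendix B: Full Proofs and Derivations

### B.1 Notation and basic conventions

Put $Z_S(y)=E_S(y)/\tau_k$ and $\hat y=2(y-\mu(y)\mathbf 1)/\sqrt N$, so that $|\hat y|\le1$. For uniform $S$, the variables $Z_S(y)$ are centered and have covariances $\langle\hat y,\hat y'\rangle$ (Ling et al., Proposition C.1). From now on $G$ is a standard Gaussian vector, with law $\gamma$. We use three published facts.

**(F1) Anderson (1955).** If $K$ is symmetric and convex and $Y$ is a centered Gaussian vector, then $\Pr(Y+v\in K)\le\Pr(Y\in K)$ for every $v$. Consequently, increasing the covariance in the positive semidefinite order cannot increase $\Pr(Y\in K)$.

**(F2) Royen (2014).** Symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.

**(F3) Hájek (1960).** Fix $n$ and let $S$ be uniform. As $k\to\infty$, the bounded-Lipschitz distance between the laws of $(Z_S(y_j))_{j\le n}$ and $(\langle\hat y_j,G\rangle)_{j\le n}$ tends to zero, uniformly over $N\ge2k$ and $y_1,\dots,y_n$.

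Hájek's theorem gives this along sequences whose covariance matrices converge (see Ling et al., Proposition C.2). Uniformity follows by passing to subsequences. Since second moments are at most one, (F3) also gives, uniformly in $\mathcal D$,
$$\mathrm{MAE}_{\rm rand}/\tau_k=\kappa\int|\hat y|\,d\mathcal D+o(1)\le\kappa+o(1).\tag{1}$$

### B.2 Proof of Theorem 1

Let $N=2k$. Define $\mathcal D_0$ by drawing $\theta\sim\mathrm{Beta}(\sqrt k,\sqrt k)$ and then independent $\mathrm{Bernoulli}(\theta)$ scores.

**The error of a fixed procedure.** We may assume that the procedure reads exactly $k$ distinct items. Given $\theta$, its responses are independent $\mathrm{Bernoulli}(\theta)$, however it chooses the items. Let $h$ be the number of successes. The law of $h$ does not depend on the procedure, and $h/k\to1/2$ in probability.

Given the responses, $\theta\sim\mathrm{Beta}(\sqrt k+h,\sqrt k+k-h)$, and the unread scores are independent $\mathrm{Bernoulli}(\theta)$. By the normal limits of the beta and binomial laws, the number of unread successes is asymptotically normal with variance $k/4+k/4$. Since $\tau_k^2\sim1/(8k)$, the centered conditional law of $\mu(y)/\tau_k$ tends to $\mathcal N(0,1)$.

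Among intervals of a given length, the centered one has the most normal mass. So the scaled error $\Delta(y)$ of the procedure satisfies, for each $z>0$ and uniformly over procedures,
$$\Pr_{y\sim\mathcal D_0}(|\Delta(y)|>z)\ge2\Phi(-z)-o(1).\tag{2}$$
Integrating over $z$ gives $\int|\Delta|\,d\mathcal D_0\ge\kappa-o(1)$.

**The hidden family.** Fix $q\in(0,1)$. Draw $y^*\sim\mathcal D_0$ and let $\mathcal D=(1-q)\mathcal D_0+q\delta_{y^*}$. By (1), every procedure has
$$(\mathrm{MAE}-\mathrm{MAE}_{\rm rand})/\tau_k\ge q(|\Delta(y^*)|-\kappa)-o(1).$$
For large $k$, this exceeds $\varepsilon$ whenever $|\Delta(y^*)|>1+\varepsilon/q$.

With probability $(1-q)^p$, all probes come from the first component. The procedure is then independent of $y^*$, so (2) applies. Some fixed $y^*$ attains the average failure probability, and therefore
$$\mathrm{Risk}(p,\varepsilon)\ge(1-q)^p\cdot2\Phi(-1-\varepsilon/q).$$

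**Choice of $q$.** Write $t=p\varepsilon\ge1$. For $q=\varepsilon/(2t^{1/3})\le1/2$, the first factor is at least $e^{-2pq}=e^{-t^{2/3}}$. The second is at least $2\Phi(-3t^{1/3})\ge e^{-9t^{2/3}}$.

When $t\to\infty$, take $q=\varepsilon t^{-1/3}\to0$ instead. The two factors are then $e^{-(1+o(1))t^{2/3}}$ and $e^{-(1/2+o(1))t^{2/3}}$. ∎

### B.3 Basic lemmas: exact matching in Gaussian space

Let $\mathcal P$ be a probability measure on the unit ball of $\mathbb R^d$. In this subsection and the next, $x_1,\dots,x_p$ are independent samples from $\mathcal P$, independent of $G$. Let $\Pi_j$ project onto the orthogonal complement of $x_1,\dots,x_j$. Define
$$F(g)=\int|\langle x,g\rangle|\,d\mathcal P,\qquad T_B(g)=\int(|\langle x,g\rangle|-B)_+\,d\mathcal P,\qquad\bar F=\mathbb EF(G)=\kappa\int|x|\,d\mathcal P.$$
Both $F$ and $T_B$ are even and convex. Our goal is to bound
$$r(p,\varepsilon)=\sup_{d,\mathcal P}\Pr\big(F(\Pi_pG)>\bar F+\varepsilon\big).$$

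**Lemma B.1 (soft matching).** *Let $f:[0,\infty)\to[0,B]$ be nondecreasing. Put $L(g)=\int f(|\langle x,g\rangle|)\,d\mathcal P$ and $\bar L=\mathbb EL(G)$. There is a probability measure $\nu$, depending on the probes, with two properties.*

*(a) For every symmetric convex $K$, $\ \Pr_G(\Pi_pG\notin K)\le\nu(K^c)\le\gamma(K^c)$.*

*(b) For every fixed Borel set $A$, $\ \mathbb E\,\nu(A)\le\int_Ae^{-p(L(g)-\bar L)/B}\,d\gamma(g)$.*

**Proof.** Set
$$\psi_x(g)=1-\frac{f(|\langle x,g\rangle|)-\mathbb Ef(|\langle x,G\rangle|)}{B}.$$
This function is nonnegative, has $\gamma$-mean one, and is nonincreasing in $|\langle x,g\rangle|$. It is therefore a nonnegative mixture of indicators of symmetric slabs, with the whole space allowed as a slab. Define
$$d\nu=\mathcal Z^{-1}\prod_{i\le p}\psi_{x_i}\,d\gamma,\qquad\mathcal Z=\int\prod_{i\le p}\psi_{x_i}\,d\gamma.$$
Applying (F2) to the slabs gives $\mathcal Z\ge\prod_i\int\psi_{x_i}\,d\gamma=1$.

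The density of $\nu$ depends only on $(I-\Pi_p)g$. Under $\nu$, the component $\Pi_pg$ is thus still distributed as $\Pi_pG$ and is independent of $(I-\Pi_p)g$. Now (F1) gives the first inequality in (a). The density is also a mixture of indicators of symmetric convex sets, so (F2) gives $\nu(K)\ge\gamma(K)$.

For (b), use $\mathcal Z\ge1$ and the independence of the probes:
$$\mathbb E\,\nu(A)\le\int_A\Big(\int\psi_x(g)\,d\mathcal P(x)\Big)^pd\gamma=\int_A\Big(1-\frac{L(g)-\bar L}B\Big)^pd\gamma.$$
The base is nonnegative, so $1-z\le e^{-z}$ finishes the proof. ∎

**Lemma B.2 (only large errors remain).** *For $a,b,B>0$,*
$$\Pr\big(F(\Pi_pG)>\bar F+a+b\big)\le e^{-pa/B}+\Pr\big(T_B(G)>\mathbb ET_B(G)+b\big).$$

**Proof.** Use Lemma B.1 with $f(z)=\min(z,B)$, so that $F=L+T_B$. By the first inequality in (a), the left side is at most
$$\mathbb E\,\nu(L>\bar L+a)+\mathbb E\,\nu(T_B>\mathbb ET_B(G)+b).$$
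Bound the first term by (b), and the second by the second inequality in (a). ∎

Let $C=\int xx^\top d\mathcal P$ and $C_j=\Pi_jC\Pi_j$. Put $v_j=\|C_j\|_F^2$ and $\Gamma_j=\operatorname{tr}C-\operatorname{tr}C_j$.

**Lemma B.3 (variance of the large errors).** *For $B\ge1$, $\ \mathrm{Var}\,T_B(G)\le2e^{-B^2/2}\|C\|_F^2$.*

**Proof.** Let $h_x=(|\langle x,G\rangle|-B)_+$ and $s=|x|\in(0,1]$. Then
$$\mathbb Eh_x^2=\frac2s\int_0^\infty z^2\varphi\Big(\frac{z+B}s\Big)dz\le\frac2s\varphi\Big(\frac Bs\Big)\int_0^\infty z^2e^{-zB/s^2}dz=\frac{4s^5\varphi(B/s)}{B^3}\le2s^4e^{-B^2/2}.$$
The function $h_x$ is even, so its centered Hermite expansion starts in degree two. Hence
$$\mathrm{Cov}(h_x,h_{x'})\le\frac{\langle x,x'\rangle^2}{|x|^2|x'|^2}\sqrt{\mathbb Eh_x^2\,\mathbb Eh_{x'}^2}\le2e^{-B^2/2}\langle x,x'\rangle^2.$$
Integrate over $x$ and $x'$. ∎

**Lemma B.4 (remaining correlation forces a gain).** *For $n\ge1$ and $u>0$, with probability at least $1-e^{-u}$,*
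$$v_n\le4\Gamma_n/n+4u^2/n^2.$$

**Proof.** The sequence $v_j$ is nonincreasing, because compressing a matrix cannot increase its Frobenius norm. Let $\xi_j$ be the unit vector along $\Pi_jx_{j+1}$, or zero if that vector vanishes. Then
$$\Gamma_{j+1}-\Gamma_j=\xi_j^\top C_j\xi_j\le\sqrt{v_j}.$$
Since $|\Pi_jx_{j+1}|\le1$, this increment is at least $x_{j+1}^\top C_jx_{j+1}$, whose mean given the first $j$ probes is $v_j$.

Put $Y_j=(\Gamma_{j+1}-\Gamma_j)/\sqrt{v_j}$, with $Y_j=0$ if $v_j=0$. Then $Y_j\in[0,1]$, and its conditional mean is at least $\sqrt{v_j}$. The inequality $e^{-z}\le1-z/2$ on $[0,1]$ gives
$$\mathbb E\exp\sum_{j<n}\big(\sqrt{v_j}/2-Y_j\big)\le1.$$
So $\sum_{j<n}Y_j\ge n\sqrt{v_n}/2-u$ with probability at least $1-e^{-u}$.

If $v_n=0$, there is nothing to prove. Otherwise $\sum_{j<n}Y_j\le\Gamma_n/\sqrt{v_n}$, and
$$nv_n/2\le\Gamma_n+u\sqrt{v_n}\le\Gamma_n+nv_n/4+u^2/n.\qquad∎$$

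### B.4 The tail under exact matching

We use the probes in two stages. Condition on the first $n$ probes, and let $\mathcal P'$ be the law of $\Pi_nx$. Mark its functionals with a prime. The vectors $\Pi_nx_{n+1},\dots,\Pi_nx_p$ are independent samples from $\mathcal P'$.

If $\Pi'$ projects onto the orthogonal complement of these vectors, then $\Pi_p=\Pi_n\Pi'$. Hence $F(\Pi_pG)=F'(\Pi'G)$. Also $T'_B(G)=T_B(\Pi_nG)$, and $\mathcal P'$ has second-moment matrix $C_n$. Finally, $|x|-|\Pi_nx|\ge(|x|^2-|\Pi_nx|^2)/2$ and $\kappa/2>1/3$, so
$$\bar F'\le\bar F-\Gamma_n/3.\tag{3}$$

**Proposition B.5.** *For $p\ge2$ and $\varepsilon>0$, $\ r(p,\varepsilon)\le326\,e^{-(p\varepsilon)^{2/3}/4}$.*

**Proof.** Let $t=p\varepsilon$. The claim is trivial for $t<1$, so assume $t\ge1$. Take
$$n=\lfloor p/2\rfloor\ge p/3,\qquad B=t^{1/3},\qquad u=t^{2/3}.$$
Apply Lemma B.2 to $\mathcal P'$ and the remaining probes, with $a=\varepsilon/2$ and $b=\varepsilon/2+\Gamma_n/3$. By (3), Chebyshev's inequality and Lemma B.3, the conditional failure probability is at most
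$$e^{-u/4}+2e^{-u/2}\,v_n/b^2.$$
Outside an event of probability $e^{-u}$, Lemma B.4 gives $v_n\le12\Gamma_n/p+36u^2/p^2$. Since $b^2\ge2\varepsilon\Gamma_n/3$ and $b^2\ge\varepsilon^2/4$,
$$v_n/b^2\le18/t+144u^2/t^2\le162.$$
The total is at most $e^{-u}+e^{-u/4}+324e^{-u/2}$. ∎

**Proposition B.6.** *If $p\to\infty$, $\varepsilon\le1$ and $p\varepsilon/(\log p)^{3/2}\to\infty$, then $r(p,\varepsilon)\le\exp\big(-(\tfrac32-o(1))(p\varepsilon)^{2/3}\big)$.*

**Proof.** Write $t=p\varepsilon$ and $u=t^{2/3}$, so that $\log p=o(u)$. Fix $\delta\in(0,1/4)$, and take $n=p-\lceil\delta p\rceil$ and $B=\delta^3t^{1/3}$.

*Step 1: remove the moderate errors.* Apply Lemma B.2 to $\mathcal P'$ and the last $\lceil\delta p\rceil$ probes, with $a=\delta\varepsilon$ and $b=(1-\delta)\varepsilon$. Since $\bar F'\le\bar F$ and $\mathbb ET'_B(G)\ge0$,
$$\Pr\big(F(\Pi_pG)>\bar F+\varepsilon\big)\le e^{-u/\delta}+\Pr\big(T_B(\Pi_nG)>(1-\delta)\varepsilon\big).\tag{4}$$

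*Step 2: charge for the models that were missed.* Let
$$A=\{g:T_B(g)>(1-\delta)\varepsilon\},\qquad Q(g)=\mathcal P\{x:|\langle x,g\rangle|>B\}.$$
Apply Lemma B.1 to the first $n$ probes, with the function $f(z)=\mathbf 1\{z>B\}$, which is bounded by $1$. We have $n\,\mathbb EQ(G)\le pe^{-B^2/2}\to0$. So for large $p$, the last term of (4) is at most
$$2\int_Ae^{-nQ}\,d\gamma=2\int_0^\infty ne^{-nq}\,\gamma(A\cap\{Q\le q\})\,dq.\tag{5}$$

*Step 3: charge for the size of their errors.* For every $z\ge0$, we have $T_B\le zQ+T_z$ pointwise. Take $z=(1-2\delta)\varepsilon/q$. On $A\cap\{Q\le q\}$, this gives $T_z>\delta\varepsilon$. Since $\mathbb ET_z(G)\le2e^{-z^2/2}$, Markov's inequality yields
$$\gamma(A\cap\{Q\le q\})\le\frac2{\delta\varepsilon}\exp\Big(-\frac{(1-2\delta)^2\varepsilon^2}{2q^2}\Big).$$
By the inequality of arithmetic and geometric means,
$$(1-\delta)nq+\frac{(1-2\delta)^2\varepsilon^2}{2q^2}\ge\tfrac32\big[(1-\delta)(1-2\delta)n\varepsilon\big]^{2/3}.$$
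The leftover factor $ne^{-\delta nq}$ integrates to $1/\delta$. Thus (5) is at most
$$\frac4{\delta^2\varepsilon}\exp\Big(-\tfrac32\big[(1-\delta)(1-2\delta)n\varepsilon\big]^{2/3}\Big).$$
Here $1/\varepsilon\le p=e^{o(u)}$ and $n/p\to1-\delta$. The first term of (4) is at most $e^{-4u}$. All bounds are uniform in $\mathcal P$, and letting $\delta\downarrow0$ completes the proof. ∎

### B.5 Proof of Theorem 2

Both claims are trivial or vacuous for $p\le5$, so assume $p\ge6$. Let $\mathcal P$ be the law of $\hat y$ under $\mathcal D$. Let $X$ have rows $\hat x_1,\dots,\hat x_p$, and put
$$R=I-X^\top(XX^\top+\eta I)^{-1}X,\qquad0\preceq R\preceq I.$$

**Step 1: ridge matching is as good as exact matching.** We show that for $\varepsilon'>0$,
$$\Pr\big(F(RG)>\bar F+\sqrt\eta+\varepsilon'\big)\le r\big(p,\varepsilon'/\sqrt{1+\eta}\big).\tag{6}$$

Let $\tilde{\mathcal P}$ be the law of $(x,\pm\sqrt\eta\,e_J)/\sqrt{1+\eta}\in\mathbb R^N\oplus\mathbb R^D$. Here $x\sim\mathcal P$, the sign is uniform, and $e_J$ is a uniform coordinate vector, all independent. Averaging over the sign gives
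$$\tilde F(g,g')\ge F(g)/\sqrt{1+\eta}.$$
The Gaussian mean of $\tilde F$ is at most $(\bar F+\sqrt\eta)/\sqrt{1+\eta}$.

Except with probability $p^2/D$, the $p$ probes have distinct indices $J$. In that case, exact matching for $\tilde{\mathcal P}$ produces a Gaussian vector whose first block has covariance $R$. Letting $D\to\infty$ proves (6) with $R^{1/2}G$ in place of $RG$. Since $R^2\preceq R$, (F1) gives (6).

**Step 2: SteerRand performs ridge matching.** Fix the probes and a target $y$. In this step, constants depend only on $p$.

By Hoeffding's inequality for sampling without replacement, $\lambda$ is reset with probability $O(e^{-ck^{1/3}})$. This event contributes negligibly to the expectations below. The remaining effects on $kE_S(y)$ are as follows.

- The removed items form a uniform $w$-subset of the benchmark. Their centered scores sum to $O(\sqrt w)$ in $L^1$.
- Given $S_0$, the centered scores of the $w$ draws have a sum with standard deviation at most $\sqrt w$ and mean $w(\bar y_U-\mu(y))-k\lambda^\top\mathrm{Cov}_U(x,y)$.
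- The set $U$ is uniform and $|U|\ge k$. So $\bar y_U-\mu(y)$, $\lambda$ and $\mathrm{Cov}_U(x,y)-\mathrm{Cov}_N(x,y)$ are all $O(k^{-1/2})$ in $L^2$.
- Each item has probability at most $2/k$, so the expected number of repeated draws is $O(w^2/k)$.

Together these give
$$\mathbb E\Big|kE_S(y)-kE_{S_0}(y)+k\,\mathrm{Cov}_N(x,y)^\top(\Sigma+\tfrac\eta4I)^{-1}e\Big|=O(k^{1/3}).$$
Now use $\Sigma=XX^\top/4$, $\mathrm{Cov}_N(x,y)=X\hat y/4$ and $\tau_k\ge(8k)^{-1/2}$. Uniformly in the probes and $y$,
$$\mathbb E|Z_S(y)-V(y)|=O(k^{-1/6}),\qquad V(y)=Z_{S_0}(y)-(X\hat y)^\top(XX^\top+\eta I)^{-1}\big(Z_{S_0}(x_i)\big)_{i\le p}.\tag{7}$$
Replacing each $Z_{S_0}(y')$ by $\langle\hat y',G\rangle$ turns $V(y)$ into $\langle\hat y,RG\rangle$. Both variables have second moment $|R\hat y|^2\le1$.

**Step 3: pass to the limit.** Draw $n$ auxiliary targets $y_1,\dots,y_n$ independently from $\mathcal D$. In $L^2$, the average $n^{-1}\sum_j|V(y_j)|$ is within $n^{-1/2}$ of $\int|V|\,d\mathcal D$. Likewise, $n^{-1}\sum_j|\langle\hat y_j,RG\rangle|$ is within $n^{-1/2}$ of $F(RG)$.

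Given the probes and auxiliary targets, these two averages are the same Lipschitz function of the two $(p+n)$-dimensional vectors in (F3). Its Lipschitz constant depends only on $p$ and $n$. Let $k\to\infty$ and then $n\to\infty$, using (1), (7) and (F3). The laws of
$$(\mathrm{MAE}(S)-\mathrm{MAE}_{\rm rand})/\tau_k\qquad\text{and}\qquad F(RG)-\bar F$$
approach each other in bounded-Lipschitz distance, uniformly in $N$ and $\mathcal D$.

Choose a Lipschitz function between $\mathbf 1\{z>\varepsilon\}$ and $\mathbf 1\{z>\varepsilon-p^{-2}\}$. Since $\sqrt\eta=p^{-2}$ and $\varepsilon\ge1/p$, (6) gives
$$\mathrm{Risk}(p,\varepsilon)\le r\Big(p,\frac{\varepsilon-2p^{-2}}{\sqrt{1+\eta}}\Big)\le r\big(p,(1-3/p)\varepsilon\big).$$
As $1-3/p\ge1/2$ and $4\cdot2^{2/3}<7$, Proposition B.5 gives the first claim. Proposition B.6 gives the second. ∎

### B.6 Proof of Theorem 3

Put $\Lambda=\log(2m)$ and $q=1/(200\sqrt{p\Lambda})$. Let $N=2k$, fix a binary $y^*$ with exactly $k$ ones, and take
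$$\mathcal D=(1-q)\,\mathrm{Unif}\{0,1\}^N+q\delta_{y^*}.$$
By symmetry, all $k$-subsets have the same MAE on the uniform component. Hence
$$(\mathrm{MAE}(S)-\mathrm{MAE}_{\rm rand})/\tau_k=q\big(|Z_S(y^*)|-\kappa\big)+o(1).$$
For large $k$, this exceeds $q/5$, the stated tolerance, whenever $|Z_S(y^*)|\ge1$.

**The limiting selection problem.** Let $K$ probes come from the second component. By Markov's inequality, $K\le2pq$ with probability at least $1/2$. Fix such a $K$, and put $\nu=p-K\ge p/2$.

The Gram matrix of $\hat y^*$ and the other $\nu$ embedded probes tends to the identity in probability. By (F3), in the limit BestRand minimizes $Kz_j^2+Y_j$ over $j\le m$. Here $z_j\sim\mathcal N(0,1)$ is the scaled error of candidate $j$ on $y^*$, $Y_j\sim\chi^2_\nu$, and all these variables are independent. Ties have probability zero.

The selected $z$ has density $m\varphi(z)H(Kz^2)$, where
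$$H(a)=\mathbb E\,\Psi(a+Y_1),\qquad\Psi(y)=\Pr(Kz_1^2+Y_1>y)^{m-1}.$$
The function $H$ is nonincreasing and the density integrates to one, so $H(0)\ge1/m$.

**The family barely affects the selection.** Put $a=9K\le0.09\sqrt{p/\Lambda}$ and $y_*=\nu-2\sqrt{\nu\Lambda}$. The chi-square bound of Laurent and Massart (2000) states that $\Pr(Y_1\le y_*)\le e^{-\Lambda}=1/(2m)$.

For $y\ge y_*$, we have $y-a\ge\nu(1-\beta)$, where
$$\beta=2\sqrt{\Lambda/\nu}+a/\nu\le3.1\sqrt{\Lambda/p}<1/2.$$
On this range, the $\chi^2_\nu$ density $f$ satisfies
$$\frac{f(y-a)}{f(y)}=\Big(1-\frac ay\Big)^{\nu/2-1}e^{a/2}\ge\exp\Big(\frac a2-\frac{\nu a}{2(y-a)}\Big)\ge e^{-a\beta}\ge\frac34.$$
Therefore
$$H(a)=\int f(y-a)\Psi(y)\,dy\ge\frac34\Big(H(0)-\frac1{2m}\Big)\ge\frac3{8m}.$$
The selected density is thus at least $\frac38\varphi(z)$ for $|z|\le3$. A standard normal has absolute value in $[1,3]$ with probability above $0.31$. The risk is at least $\frac12\cdot\frac38\cdot0.31>\frac1{20}$. ∎

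## Appendix C: Related Work

**Benchmark compression.** Response-based methods select or weight items, or learn score predictors, using previously evaluated models (Vivek et al., 2024; Polo et al., 2024; Bowyer et al., 2026). Lin et al. (2026) document how much the quality of a reused random subset varies across seeds. The closest work is Ling et al. (2026), from which we take probe matching, the worse-than-average criterion and the large-subset regime. Their guarantee concerns the variance of the common shift, given the share that the probes explain. Ours concerns the MAE tail, requires no such share, and comes with a matching lower bound.

**Balanced sampling.** Probe matching is a form of rerandomization (Morgan and Rubin, 2012; Li et al., 2018) or balanced sampling (Deville and Tillé, 2004). The principle that balancing acts like regression adjustment, which underlies SteerRand, is classical (Fuller, 2009). The Gram–Schmidt walk design gives sub-Gaussian bounds in terms of a ridge residual (Harshaw et al., 2024). These works treat the covariates as given. Here they are a sample from the population of outcomes, and we bound an average error over that population. We know of no earlier determination of this tail.

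**Proof techniques.** The change of measure in Lemma B.1 is standard in posterior contraction and PAC-Bayesian analysis (Ghosal et al., 2000; Catoni, 2007). Our addition is to bound its normalizing constant by one using the inequalities of Šidák (1967) and Royen (2014), and to transfer the result to exact matching. The one-step trace decrease in Lemma B.4 is familiar from column sampling (Deshpande et al., 2006; Chen et al., 2025). Hiding a rare component from the sample, as in Theorem 1, is a standard device for learning lower bounds (Ehrenfeucht et al., 1989).
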